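\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\KL}{D_{KL}}
\newcommand{\E}{\mathbb{E}}

\title{Federation Squares the PAC-Bayesian Bound:\\ Sharp Rates for Interactive Learning on Non-IID Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For general bounded losses, PAC-Bayesian bounds for federated learning give a generalization error of order $\sqrt{\epsilon}$, where $\epsilon$ is the KL divergence of the clients' messages per training sample. We prove that every federated protocol satisfies the bound $\sqrt{\kappa\epsilon/2}+\epsilon/2$ with high probability, up to a confidence term. Here $\kappa$ is the best probability of identifying a client from one data point, which is $1/K$ for $K$ identical clients. The number of rounds and the aggregation rule are arbitrary, data may be reused, and priors may be updated from past messages. Together with a companion bound for large $\epsilon$, this determines the worst-case expected error of every atomless non-IID federation within a universal factor. In particular, at a fixed information budget, unlimited interaction increases worst-case overfitting by at most a constant factor. The proof rests on a reverse hypercontractive inequality for data points planted at many clients at once.
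\end{abstract}

\section{Introduction}
In \textit{federated learning} (FL), $K$ clients with $n$ samples each train one model by exchanging messages with a server over many rounds~\cite{mcmahan}. Suppose that the messages of a client cost, on average, $B$ nats of Kullback--Leibler (KL) divergence from their priors. PAC-Bayesian theory~\cite{mcallester,catoni,alquier} then charges $KB$ nats against $Kn$ samples. The resulting error $\sqrt{B/(2n)}$ is no better than that of a single client.

Zhao, Liu, Ding and Zhang~\cite{zhao} proposed a much stronger bound for non-IID clients. It charges only the \emph{average} divergence against all the samples, giving $\sqrt{B/(2Kn)}$, and it motivates an algorithm that pools posteriors and recycles them as priors. That bound does not hold as stated (Proposition~\ref{prop}). We show that its rate, including its constant, is nevertheless the correct leading term for the global model of any interactive protocol with identical clients. We also identify the term that must be added and the price of non-IID data.

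\textbf{Related works.}
The mutual information bound of~\cite{xu} was brought to FL in~\cite{yagli}. The closest result to ours is the multi-round PAC-Bayesian bound of Sefidgaran et al.~\cite[Theorem~3.1]{lessons}, whose priors depend on the previous global model and whose leading term has order $\sqrt{B/n}$. Conditional mutual information and Wasserstein bounds appear in~\cite{kavian,wang,filatrella}, and numerical certificates in~\cite{jobic}. Their complexity measures can be smaller than the divergence of the whole transcript, but they give no general gain in $K$ at a fixed $B$. Such gains are known for model averaging with Bregman, Lipschitz or strongly convex losses~\cite{barnes,wang} and for support vector machines~\cite{ratedist,lessons,kavian}. Bounds linear in the divergence are known when the empirical risk is small~\cite{catoni,wang}. We need none of these assumptions.

Our proof borrows two ideas. The product structure of transcripts, and the device of giving all players a common element, come from communication lower bounds~\cite{baryossef}. Reverse hypercontractivity was applied to players with a shared source in~\cite{nicd}, and our semigroup argument follows the pattern of~\cite{mos}. The gain of $1/\sqrt K$ is analogous to privacy amplification by shuffling~\cite{shuffle}, although we assume neither privacy nor a shuffler.

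\textbf{Our contributions.}
\textbf{First}, we prove a PAC-Bayesian inequality for all interactive protocols (Theorem~\ref{main}). If the classical complexity term is $x$, ours is $\sqrt\kappa\,x+x^2$, where $\kappa\in[1/K,1]$ measures heterogeneity. \textbf{Additionally}, we show that our bounds are optimal within a factor of $12$ for every atomless family of client distributions and every budget, and that their constants are exact in two limiting regimes (Theorem~\ref{lower} and Corollary~\ref{scales}). \textbf{Finally}, we treat servers that pool exact posteriors. The gain can then disappear, but a gain returns whenever each round involves a small cohort, even an adaptively chosen one (Theorem~\ref{cohort}).

\section{Problem Setting}
All spaces are standard Borel, logarithms are natural, and $\mu(f)=\int f\,d\mu$. Client $k$ holds $S_k=(z_{k,i})_{i\le n_k}\sim D_k^{\otimes n_k}$ on a space $\mathcal Z$, independently of the other clients. Put $S=(S_1,\dots,S_K)$, $N=\sum_k n_k$, $p(k)=n_k/N$ and $\bar D=\sum_kp(k)D_k$. The loss $\ell(h,z)$ takes values in $[0,1]$.

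A \textit{federated protocol} produces a transcript $\pi=(M_1,\dots,M_R)$, where $R$ is finite but arbitrary. The past $M_{<r}$ determines who speaks at step $r$. If client $k$ speaks, it draws $M_r$ from a posterior $Q_r(\cdot\mid S_k,M_{<r})$, which is absolutely continuous with respect to a prior $P_r(\cdot\mid M_{<r})$. If the server speaks, it uses no data and $P_r=Q_r$. The global model $h_\pi$ is any measurable function of $\pi$.

Let $Q_S$ and $P$ be the laws of $\pi$ under the posteriors and the priors. By the chain rule, $\KL(Q_S\|P)=\sum_r\E_{Q_S}\KL(Q_r\|P_r)$. Grouping the densities $dQ_r/dP_r$ by speaker gives
\begin{equation}\label{product}
\frac{dQ_S}{dP}(\pi)=\prod_{k=1}^Kf_k(S_k,\pi),\qquad \int\prod_{k=1}^Kf_k(S_k,\pi)\,dP(\pi)=1\quad\text{for every }S.
\end{equation}
This is the only property of protocols that Theorem~\ref{main} uses. It also holds if clients keep independent private randomness between rounds, by averaging each $f_k$ over that randomness.

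For a distribution $\rho$ on transcripts, the \textit{generalization error} is the population risk minus the empirical risk:
\[
\gen(\rho)=\E_{\pi\sim\rho}\Big[\E_{z\sim\bar D}\,\ell(h_\pi,z)-\frac1N\sum_{k,i}\ell(h_\pi,z_{k,i})\Big].
\]
We use the Donsker--Varadhan inequality $\rho(g)\le\KL(\rho\|\mu)+\log\mu(e^g)$. With Hoeffding's lemma it yields the classical bound~\cite{catoni,alquier}: for each $\lambda>0$, with probability at least $1-\delta$, for all $\rho$,
\begin{equation}\label{classical}
\gen(\rho)\le\frac{\KL(\rho\|P)+\log\frac1\delta}{\lambda N}+\frac\lambda8 .
\end{equation}
The same bound holds in expectation without $\log\frac1\delta$.

To measure heterogeneity, let $\beta_k=p(k)\,dD_k/d\bar D$. Thus $\beta_k(z)$ is the probability that a point $z\sim\bar D$ came from client $k$. Sort these values pointwise as $\beta_{(1)}\ge\beta_{(2)}\ge\cdots$, with $\beta_{(j)}=0$ for $j>K$, and define
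\[
\kappa_m=\bar D\big(\beta_{(1)}+\dots+\beta_{(m)}\big),\qquad\kappa=\kappa_1 .
\]
So $\kappa_m$ is the best probability of naming the owner of a point in $m$ guesses. Identical clients (equal $D_k$ and $n_k$) have $\kappa_m=\min\{m/K,1\}$, and disjoint supports give $\kappa=1$. If all $D_k$ are mixtures of the same $J$ components, then $\kappa\le J\max_kp(k)$. This covers every label-skewed partition with $J$ classes, however severe the skew. Any known upper bound may replace $\kappa_m$ in our upper bounds.

\section{Main theorem}

\begin{theorem}[Interactive federated PAC-Bayesian bound]\label{main}
Fix a federated protocol and $\delta\in(0,1)$.

(a) For any $\alpha,\lambda>0$, with probability at least $1-\delta$, all distributions $\rho$ on transcripts satisfy
\[
\gen(\rho)\le\frac{(1+\alpha)\KL(\rho\|P)}{2N}+\frac{\kappa}{4\alpha}+\frac{\KL(\rho\|Q_S)+\log\frac1\delta}{\lambda N}+\lambda .
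\]

(b) For any integer $m\ge2$, with probability at least $1-\delta$,
\[
\gen(Q_S)\le\frac{\KL(Q_S\|P)}{N\log m}+\kappa_m+3\sqrt{\frac{\log(2/\delta)}{N}} .
\]
Both bounds also hold in expectation over $S$, for any kernel $\rho=\rho_S$ in (a), with the logarithms involving $\delta$ replaced by $0$.
\end{theorem}

\begin{proof}
The normalization in \eqref{product} holds even for datasets in which many clients share points. We plant shared points at random, and then bias them towards points of low loss. One planted point serves many clients, so the bias is paid for only once.

\medskip\noindent\textbf{Step 1 (A scalar inequality).}
Let $\psi(u)=u\log u-u+1\ge0$ and $\phi(u)=m\log(1+\frac{u-1}{m})$. If $(m,c)=(2,\frac12)$, or if $m\ge2$ and $c=1/\log m$, then
\begin{equation}\label{scalar}
\phi(u)\ge u-1-c\,\psi(u)\qquad(u>0).
\end{equation}
The two sides agree at $u=1$. It suffices to show that the derivative of their difference, $c\log u-\frac{u-1}{m+u-1}$, has the sign of $u-1$. In the first case this derivative is $y-\tanh y$ with $y=\frac12\log u$. In the second case the claim is clear for $u\ge m$. For $1\le u\le m$ it follows from $\log u\ge\frac{u-1}{m-1}\log m$. For $u<1$ it follows from $\log u\le u-1$ and $\log m\le m-1$.

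\medskip\noindent\textbf{Step 2 (Reverse hypercontractivity for one client).}
Let $D$ be a distribution, let $w:\mathcal Z\to[0,\bar w]$, and put $W=D(w)$. Take a Poisson process of pairs $(t,z)$ with intensity $m\,w(z)\,dt\,D(dz)$. Define a random distribution $\nu_t$ by starting from $\nu_0=D$ and applying, at each point $(t,z)$, the update
\begin{equation}\label{update}
\nu\leftarrow(1-\tfrac1m)\,\nu+\tfrac1m\,\delta_z .
\end{equation}
Define also
\[
\theta_t=\int_0^te^{-sW}ds,\qquad\tilde D_t=\big(1+\theta_t(w-W)\big)D=(e^{-tW}+\theta_tw)D,\qquad q_t=e^{-c\bar wt}.
\]
We claim that, for independent copies $\nu_t^1,\dots,\nu_t^n$ and every positive $f$ on $\mathcal Z^n$ that is bounded and bounded away from zero,
\begin{equation}\label{rhc}
\E\log\big(\nu_t^1\otimes\dots\otimes\nu_t^n\big)(f)\ \ge\ \frac1{q_t}\log\tilde D_t^{\otimes n}(f^{q_t}).
\end{equation}

First let $n=1$, and call the two sides $y(t)$ and $Y(t)$. Since $s\mapsto\phi(e^s)$ is convex and increasing, $F(y)=D\big(w\,\phi(fe^{-y})\big)$ is convex and nonincreasing. A jump at $z$ changes $\log\nu(f)$ by $\frac1m\phi(f(z)/\nu(f))$. Hence, by Jensen's inequality,
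\[
y'(t)=\E F\big(\log\nu_t(f)\big)\ge F(y(t)).
\]
Next, $\frac{d}{dt}\tilde D_t=wD-W\tilde D_t$. Also $\bar w\tilde D_t\ge wD$, because $\bar w(e^{-tW}+\theta_tw)\ge w(e^{-tW}+W\theta_t)=w$. Put $v=(fe^{-Y(t)})^{q_t}$, so that $\tilde D_t(v)=1$. Differentiating $q_tY(t)=\log\tilde D_t(f^{q_t})$ gives
\begin{align*}
q_tY'(t)&=D\big(w(v-1)\big)-c\bar w\,\tilde D_t\big(\psi(v)\big)\\
&\le D\big(w\,[v-1-c\psi(v)]\big)\le D\big(w\,\phi(v)\big)\le q_tF(Y(t)).
\end{align*}
The last two steps use \eqref{scalar} and $\phi(u^q)\le q\phi(u)$ for $q\in(0,1]$, which follows from convexity in $\log u$ and $\phi(1)=0$. Thus $(Y-y)'\le F(Y)-F(y)\le0$ whenever $Y>y$. As $Y(0)=y(0)$, we get $Y\le y$.

For general $n$, condition on $\nu'=\nu_t^1\otimes\dots\otimes\nu_t^{n-1}$. Let $\|\cdot\|$ denote the $L^{q_t}(\tilde D_t)$ quasi-norm in the last coordinate. By the case $n=1$, the conditional expectation of the logarithm is at least $\log\|\nu'(f)\|$. This is at least $\log\nu'(\|f\|)$ by the reverse Minkowski inequality, since $q_t\le1$. Induction applied to $\|f\|$ proves \eqref{rhc}.

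\medskip\noindent\textbf{Step 3 (Sharing the planted points).}
Fix $T\in(0,1)$. We treat two choices of parameters together:
\[
\begin{array}{lllllll}
\text{(A)}&m=2,&c=\frac12,&a>0,&\tau=\beta_{(1)},&w_0=a+\frac12,&\Delta=\kappa/(4a);\\[2pt]
\text{(B)}&m\ge2,&c=1/\log m,&a=0,&\tau=\beta_{(m)},&w_0=1,&\Delta=m\bar D(\tau).
\end{array}
\]
Put $q=e^{-c(a+1)T}$ and $s_k=\min\{1,\tau/\beta_k\}$, with $s_k=1$ where $\beta_k=0$. In case (A), $s_k\equiv1$.

For $w:\mathcal Z\to[0,a+1]$, let $\Theta_w$ be the law of the following marked Poisson process. Points $(t,z)\in[0,T]\times\mathcal Z$ arrive with intensity $mN\tau(z)w(z)\,dt\,\bar D(dz)$. Independently for each $k$, a point is delivered to client $k$ with probability $\min\{1,\beta_k(z)/\tau(z)\}$, and is then assigned a uniformly random position $i\le n_k$. The points at position $(k,i)$ form a Poisson process with intensity
\[
\frac{mN}{n_k}\,w\min\{\tau,\beta_k\}\,dt\,d\bar D=m\,ws_k\,dt\,dD_k .
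\]
For fixed $k$, these $n_k$ processes are independent. Run \eqref{update} from $D_k$ up to time $T$ at each position, and let $\nu_k$ be the product of the resulting $n_k$ distributions.

Fix a transcript $\pi$, and write $f_k=f_k(\cdot,\pi)$. Put $g=1-\ell(h_\pi,\cdot)$, $g_k=s_kg$ and $w=a+g$. In both cases $ws_k=a+g_k$. The marking rule does not depend on $w$, so the formula for the divergence of Poisson processes gives
\begin{equation}\label{cost}
\KL(\Theta_w\|\Theta_{w_0})=mNT\,\bar D\big(\tau\,w_0\,\psi(w/w_0)\big)\le NT\Delta .
\end{equation}
Indeed, in case (A) Taylor's theorem gives $w_0\psi(w/w_0)\le(w-w_0)^2/(2a)\le1/(8a)$. In case (B), $\psi\le1$ on $[0,1]$.

Let $\theta_k=\int_0^Te^{-t(a+D_k(g_k))}dt$ and $\tilde D_k=\big(1+\theta_k(g_k-D_k(g_k))\big)D_k$. Apply the Donsker--Varadhan inequality, then \eqref{cost}, and then \eqref{rhc} for each client with $\bar w=a+1$:
\[
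\E_{\Theta_{w_0}}\prod_k\nu_k(f_k)\ge\exp\Big(\sum_k\E_{\Theta_w}\log\nu_k(f_k)-NT\Delta\Big)\ge e^{-NT\Delta}\prod_k\tilde D_k^{\otimes n_k}(f_k^q)^{1/q}.
\]
No independence between the $\nu_k$ is needed here. The inequality between the outer terms extends to bounded $f_k\ge0$ by dominated convergence, and then to all $f_k\ge0$ by monotone convergence.

The law $\Theta_{w_0}$ does not depend on $\pi$. By \eqref{product} and Tonelli's theorem, the left side therefore has $P$-integral $1$. By Jensen's inequality, its $q$-th power has $P$-integral at most $1$. Writing $x_{k,i}=g_k(z_{k,i})-D_k(g_k)$, we obtain
\begin{equation}\label{moment}
\E_S\int\Big(\frac{dQ_S}{dP}\Big)^q\prod_{k,i}(1+\theta_kx_{k,i})\,dP\le e^{qNT\Delta}.
\end{equation}

\medskip\noindent\textbf{Step 4 (Change of measure).}
Let $\theta=\int_0^Te^{-at}dt$ and $T'=T/(2-2T)$. We claim that $x=x_{k,i}$ satisfies
\[
\log(1+\theta_kx)\ge\theta(x-T').
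\]
Put $\gamma=D_k(g_k)$, so $-\gamma\le x\le1-\gamma$. Since $e^{-\gamma t}\ge1-\gamma t$ and a nonincreasing density on $[0,T]$ has mean at most $T/2$, we have $\theta(1-\gamma T/2)\le\theta_k\le\theta\le T$. For $x\ge0$,
\[
\log(1+\theta_kx)\ge\theta_kx-\tfrac12\theta Tx^2\ge\theta\big(x-\tfrac12Tx(\gamma+x)\big)\ge\theta(x-T/2).
\]
For $x<0$, we have $\log(1+\theta_kx)\ge\log(1+\theta x)\ge\theta x-\theta^2/(2-2\theta)$. This proves the claim.

Now put $X=\frac1N\sum_{k,i}x_{k,i}$ and
\[
U=\log\int\Big(\frac{dQ_S}{dP}\Big)^qe^{\theta N(X-T')}dP-qNT\Delta .
\]
By \eqref{moment}, $\E e^U\le1$. Hence $\E U\le0$, and $U\le\log\frac1\delta$ with probability at least $1-\delta$. We may assume that both divergences of $\rho$ are finite, so that $\rho(\log\frac{dQ_S}{dP})=\KL(\rho\|P)-\KL(\rho\|Q_S)$. The Donsker--Varadhan inequality gives, for all such $\rho$,
\begin{equation}\label{master}
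\rho(X)\le\frac{(1-q)\KL(\rho\|P)+q\KL(\rho\|Q_S)+U}{\theta N}+\frac{qT\Delta}{\theta}+T'.
\end{equation}

\medskip\noindent\textbf{Step 5 (Parameters).}
For part (a), if $(1+\alpha)\lambda\ge\frac14$, the statement follows from \eqref{classical} with $8\lambda$ in place of $\lambda$. Otherwise use case (A), in which $\rho(X)=\gen(\rho)$. Choose
\[
T=\frac{6\lambda}5,\qquad a=\frac{\alpha}{1+(1+\alpha)T/4},
\]
so that $(1+\alpha)T<0.3$. Jensen's inequality gives $\theta\ge Te^{-aT/2}\ge\lambda$. Moreover,
\begin{gather*}
\frac{1-q}{\theta}\le\frac{1+a}{2\theta}\int_0^Te^{-at/2}dt=\frac{1+a}2\Big(1+\tanh\frac{aT}4\Big)\le\frac{1+a}2\Big(1+\frac{aT}4\Big)\le\frac{1+\alpha}2,\\
\frac{qT\Delta}{\theta}\le e^{-T/2}\,\frac\kappa4\Big(\frac{1+T/4}{\alpha}+\frac T4\Big)\le\frac{\kappa}{4\alpha}+\frac T{16}.
\end{gather*}
Finally $T/16+T'\le0.78\,T\le\lambda$. Substituting in \eqref{master} proves both versions of (a).

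For part (b), use case (B), in which $\theta=T$ and $1-q\le T/\log m$. Let $V=\frac1N\sum_{k,i}(1-s_k(z_{k,i}))$. Since $0\le g-g_k\le1-s_k$, we have $\gen(\rho)\le\rho(X)+V$. The choice $\tau=\beta_{(m)}$ gives
\[
\Delta+\E V=\bar D\Big(m\tau+\sum_k(\beta_k-\tau)_+\Big)=\kappa_m .
\]
Hence \eqref{master} with $\rho=Q_S$ yields
\[
\gen(Q_S)\le\frac{\KL(Q_S\|P)}{N\log m}+\kappa_m+(V-\E V)+\frac U{TN}+T'.
\]
Taking expectations and letting $T\to0$ proves the version in expectation. For the tail bound take $T=\sqrt{\log(2/\delta)/N}$. We may assume $T<\frac13$, as the bound is trivial otherwise, so $T'\le\frac34T$. The events $U/(TN)\le T$ and $V-\E V\le T/\sqrt2$ each fail with probability at most $\delta/2$, the latter by Hoeffding's inequality. The three terms then sum to less than $3T$.
\end{proof}

In \eqref{classical}, a single parameter prices both the divergence and the confidence. Theorem~\ref{main}(a) separates them. Information released by the clients costs $(1+\alpha)/(2N)$ per nat, and the classical price is paid only for departing from the protocol. Inequality \eqref{master} says that the geometric pool $P^{1-q}Q_S^q$ of the prior and the posterior acts as a valid data-dependent prior, in the spirit of Catoni's localization~\cite{catoni}.

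\begin{corollary}[The choice of $\alpha$ and $\lambda$]\label{tuned}
Let $\epsilon=(\KL(Q_S\|P)+1)/N$. With probability at least $1-\delta$,
\[
\gen(Q_S)\le\sqrt{\frac{\kappa\epsilon}2}+\frac\epsilon2+2\sqrt{\frac{\log(2N/\delta)}N}.
\]
Also, $\E\gen(Q_S)\le\sqrt{\kappa\bar\epsilon/2}+\bar\epsilon/2$, where $\bar\epsilon=\E\KL(Q_S\|P)/N$.
\end{corollary}
\begin{proof}
For each $j\in\{1,\dots,2N\}$, apply Theorem~\ref{main}(a) with failure probability $\delta/(2N)$, $\alpha=\sqrt{\kappa N/(2j)}$ and $\lambda=\sqrt{\log(2N/\delta)/N}$. On the intersection of these events, take $\rho=Q_S$ and $j=\lfloor\KL(Q_S\|P)\rfloor+1$. If this $j$ exceeds $2N$, the bound is trivial. For the expectation, let $\lambda\to0$ and optimize $\alpha$.
\end{proof}

For $K$ identical clients with $n$ samples and average divergence $B$, the bound in expectation is
\[
\sqrt{\frac{B}{2Kn}}+\frac B{2n}.
\]
The first term is the one proposed in~\cite{zhao}, and the second is the square of the classical bound.

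\section{Recycled priors: Optimize the upper bound}
At $\rho=Q_S$, the bound in Theorem~\ref{main}(a) is linear in the divergence. Each client can therefore penalize its own messages, with the weight $(1+\alpha)/(2N)$. We apply this to a variant of the two-phase algorithm FedPB~\cite{zhao}, in which clients share a covariance and the server broadcasts a sample from the pooled posterior.

\textbf{Phase 1 (Update the posterior).} In round $r$, client $k$ forms $Q_{k,r}=\mathcal N(\mu_{k,r},\Sigma_r)$. The mean is any function of $S_k$ and the past broadcasts $h_{<r}$, such as the result of penalized local training. The server broadcasts one sample $h_r$ from the normalized pool $\prod_kQ_{k,r}^{p(k)}$.

\textbf{Phase 2 (Update the prior).} The next priors are $P_{k,r+1}=\mathcal N(\mu^0_{k,r+1},\Sigma_{r+1})$. Their parameters are any functions of $h_{\le r}$, with $\Sigma_{r+1}$ positive definite. For example, $\mu^0_{k,r+1}=h_r$. The first priors are fixed in advance.

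\begin{corollary}[Multi-round pooling]
For any model computed from the broadcasts, Corollary~\ref{tuned} holds with $\KL(Q_S\|P)$ replaced by $\E\big[\sum_r\sum_kp(k)\KL(Q_{k,r}\|P_{k,r})\,\big|\,S\big]$.
\end{corollary}
\begin{proof}
As in consensus Monte Carlo~\cite{scott}, let client $k$ send $M_{k,r}\sim\mathcal N(\mu_{k,r},\Sigma_r/p(k))$, with prior $\mathcal N(\mu^0_{k,r},\Sigma_r/p(k))$. This message costs $p(k)\KL(Q_{k,r}\|P_{k,r})$. Given $S$ and the past, $\sum_kp(k)M_{k,r}$ has law $\mathcal N(\sum_kp(k)\mu_{k,r},\Sigma_r)$, which is the pool. So this federated protocol reproduces the law of the broadcasts.
\end{proof}

\textbf{Link with centralized learning.} An algorithm that reads one IID example at a time is a protocol with $K=N$ and $\kappa=1/N$. Consider noisy gradient descent $h_r=h_{r-1}-\gamma_r\nabla_r+\sigma_r\xi_r$, with $\xi_r$ standard Gaussian. The gradient $\nabla_r$ uses one example, whose index may depend on all past iterates, and any number of passes is allowed. With priors $\mathcal N(h_{r-1},\sigma_r^2I)$ and $\alpha=1$, Theorem~\ref{main}(a) gives, with probability at least $1-\delta$,
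\[
\gen(Q_S)\le\frac1N\sum_r\frac{\gamma_r^2}{2\sigma_r^2}\E_{Q_S}\|\nabla_r\|^2+\frac1{4N}+2\sqrt{\frac{\log(1/\delta)}N}.
\]
The information-theoretic bound of~\cite{pensia} is of the order of the square root of the first term. Stability gives $1/N$ rates in expectation for Lipschitz losses and uniformly sampled indices~\cite{mou}.

\section{Evaluation}
We evaluate the bounds analytically, against explicit protocols and counterexamples.

\subsection{Bound evaluation}
Fix the distributions $D_k$ and the sizes $n_k$. Let $G(\epsilon)$ be the supremum of $\E\gen(Q_S)$ over all hypothesis classes, $[0,1]$-valued losses and federated protocols with $\E\KL(Q_S\|P)\le N\epsilon$. Let $G_1(\epsilon)$ be the same supremum when the clients speak once and simultaneously, after a public coin. Define
\[
\Phi(\epsilon)=\min\Big\{\sqrt{\frac{\kappa\epsilon}2}+\frac\epsilon2,\ \inf_{m\ge2}\Big(\kappa_m+\frac\epsilon{\log m}\Big)\Big\}.
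\]

\begin{theorem}[Worst-case error of a federation]\label{lower}
If $\bar D$ has no atoms, then for every $\epsilon>0$,
\[
\Phi(\epsilon)/12\le G_1(\epsilon)\le G(\epsilon)\le\Phi(\epsilon).
\]
\end{theorem}
\begin{proof}
The upper bound follows from Corollary~\ref{tuned} and Theorem~\ref{main}(b). For the lower bound, each client sends a noisy Bloom filter. Fix $1\le m\le K$ and $0<\eta_0<\eta_1\le1$. Let $I(z)$ consist of the $m$ clients with the largest $\beta_k(z)$, with ties broken by index. Call $z_{k,i}$ \emph{eligible} if $k\in I(z_{k,i})$. The expected number of eligible points is $N\kappa_m$.

Partition $\mathcal Z$ into finitely many cells of $\bar D$-mass at most $\zeta$. Client $k$ sends one independent bit per cell. The bit has mean $\eta_1$ if the cell contains an eligible point of $S_k$, and mean $\eta_0$ otherwise. Under the prior all means are $\eta_0$. Thus $\E\KL(Q_S\|P)\le N\kappa_m\,\mathrm{kl}(\eta_1\|\eta_0)$, where $\mathrm{kl}$ is the binary divergence.

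Let the loss at $z$ be $1$ if all clients in $I(z)$ sent $0$ for the cell of $z$, and $0$ otherwise. Given $S$, its mean is $(1-\eta_0)^m$ outside the occupied cells, which have total mass at most $N\zeta$. Its mean is at most $(1-\eta_0)^m$ at every sample point, and at most $(1-\eta_1)(1-\eta_0)^{m-1}$ at eligible ones. Letting $\zeta\to0$, we obtain
\begin{equation}\label{filter}
G_1(\epsilon)\ge\kappa_m(\eta_1-\eta_0)(1-\eta_0)^{m-1}\quad\text{whenever}\quad\kappa_m\,\mathrm{kl}(\eta_1\|\eta_0)\le\epsilon .
\end{equation}

Suppose $\epsilon\le\kappa$. Take $m=1$, $\eta_0=\frac12$ and $\eta_1=\frac12+x$, with $x=\sqrt{\epsilon/(2\kappa+2\epsilon)}\le\frac12$. Then
\[
\mathrm{kl}(\eta_1\|\eta_0)=\sum_{j\ge1}\frac{(2x)^{2j}}{2j(2j-1)}\le2x^2(1+2x^2)\le\frac\epsilon\kappa,
\]
and therefore
\begin{equation}\label{small}
G_1(\epsilon)\ge\sqrt{\frac{\kappa\epsilon}{2(1+\epsilon/\kappa)}}\ge\frac{\sqrt{\kappa\epsilon}}2\ge\frac{\Phi(\epsilon)}3 .
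\end{equation}

Suppose $\epsilon>\kappa$. Take the largest $m\le K$ with $\kappa_m\log(2m)\le\epsilon$, and put $\eta_0=1/(2m)$ and $\eta_1=1$. By \eqref{filter}, $G_1(\epsilon)\ge\kappa_m/2$. If $m=K$, then $\Phi(\epsilon)\le1=\kappa_m$. Otherwise $\epsilon<\kappa_{m+1}\log(2m+2)\le2\kappa_{m+1}\log(m+1)$, so $\Phi(\epsilon)\le3\kappa_{m+1}\le6\kappa_m$.
\end{proof}

The generalization error of particular algorithms can grow with the number of rounds~\cite{lessons}. Theorem~\ref{lower} shows that in the worst case, and up to a constant, rounds matter only through the information that they release.

\subsection{Pooling exact posteriors}
Theorem~1 of~\cite{zhao} bounds the average error of local posteriors $Q_k$ by
\[
\frac{\sum_kp(k)\KL(Q_k\|P_k)+\log\frac1\delta}{\lambda}+\frac{\lambda}{8Kn}.
\]
The change of measure in its proof actually costs the unweighted sum of the divergences. The next example shows that the statement fails for large $K$, even with identical clients. It also fails for the geometric pool of the $Q_k$.

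\begin{proposition}\label{prop}
For every odd $n$, every $K$ and every $\zeta>0$, there are identical clients and local posteriors with $\KL(Q_k\|P_k)=\log2$ such that the following holds with probability at least $1-\zeta$. The average generalization error of the $Q_k$, and the generalization error of their geometric pool, are both at least $1/\sqrt{12n}-\zeta$.
\end{proposition}
\begin{proof}
Let $D_k$ be uniform on $\{1,\dots,d\}$ with $d\ge N^2/\zeta$. Let $P_k$ be uniform on $\{0,1\}^d$, and $\ell(h,z)=h_z$. Let $Q_k$ be $P_k$ conditioned on the empirical risk on $S_k$ being below $\frac12$. This event has probability $\frac12$ by symmetry. The pool is the prior conditioned on all $K$ events.

With probability at least $1-\zeta$ the sample points are distinct, and the $K$ events are then independent. The mean empirical risk on $S_k$, under $Q_k$ or under the pool, is $\frac12-\E|\Xi|/(2n)$, where $\Xi$ is a sum of $n$ independent fair signs. H\"older's inequality gives $\E|\Xi|\ge(\E\Xi^2)^{3/2}/(\E\Xi^4)^{1/2}\ge\sqrt{n/3}$. Unsampled coordinates remain fair, so the population risk is at least $\frac12-N/d\ge\frac12-\zeta$.
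\end{proof}

A server that sees the exact posteriors of all clients can thus evade \eqref{product}. Partial participation restores a gain. In a \textit{$b$-cohort algorithm}, $M_{<r}$ determines a set $C_r$ of at most $b\le K$ clients, and the posterior $Q_r$ may depend on all of their datasets. For example, $Q_r$ may be the pool of their exact posteriors. Cohorts may overlap arbitrarily.

\begin{theorem}[Partial participation]\label{cohort}
Let $K\ge2$ and $n_k=n$ for all $k$. If $\rho_S$ is the transcript law of a $b$-cohort algorithm and $\E\KL(\rho_S\|P)\le N\epsilon$, then
\[
\E\gen(\rho_S)\le2(\kappa b^3)^{1/4}\sqrt\epsilon+b\epsilon/2 .
\]
\end{theorem}
\begin{proof}
Let $A$ be a uniformly random set of $j$ clients, independent of everything else. The generalization error is the mean over $A$ of the error measured on the clients of $A$. Condition on $A$ and on the data outside $A$. What remains is a federation with $jn$ samples and heterogeneity at most $K\kappa/j$.

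Define a prior $P'$ that uses $Q_r$ when $C_r\cap A=\emptyset$ and $P_r$ otherwise. Define $Q'_S$ to use $Q_r$ when $|C_r\cap A|\le1$ and $P_r$ otherwise. Then $(Q'_S,P')$ is a federated protocol for $A$. A fixed cohort meets $A$ with probability at most $bj/K$. It contains two or more clients of $A$ with probability at most $b^2j(j-1)/(2K^2)$. Since $\rho_S$ does not depend on $A$, the chain rule gives
\[
\E\KL(\rho_S\|P')\le jn\,b\epsilon,\qquad\E\KL(\rho_S\|Q'_S)\le jn\,\frac{b^2(j-1)\epsilon}{2K}.
\]
Apply Theorem~\ref{main}(a) in expectation to this protocol with $\rho=\rho_S$. Remove the conditioning, and then optimize $\alpha$ and $\lambda$:
\[
\E\gen(\rho_S)\le\frac{b\epsilon}2+\sqrt{\frac{K\kappa b\epsilon}{2j}}+\sqrt{\frac{2b^2(j-1)\epsilon}K}.
\]
The choice $j=\lceil\frac K2\sqrt{\kappa/b}\,\rceil$ completes the proof.
\end{proof}

We do not know whether the exponent $\frac14$ or the dependence on $b$ is optimal for $b\ge2$.

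\subsection{Different client scales}
For identical clients, the constants in both parts of Theorem~\ref{main} are exact at opposite scales of $K$.

\begin{corollary}\label{scales}
Consider $K$ identical clients with an atomless distribution. As $K\epsilon\to0$, both $G_1(\epsilon)$ and $G(\epsilon)$ equal $(1+o(1))\sqrt{\epsilon/(2K)}$. For fixed $\epsilon>0$ and $K\to\infty$, both equal $(1+o(1))\,\epsilon/\log K$.
\end{corollary}
\begin{proof}
The first claim follows from \eqref{small} and Corollary~\ref{tuned}. For the second, the upper bound is Theorem~\ref{main}(b) with $m=\lceil K/\log^2K\rceil$. For the lower bound, take the protocol in \eqref{filter} with $m=K$, $\eta_1=1$ and $\eta_0=1/(K\log K)$. Its error is $1-o(1)$ and its cost is at most $\log(K\log K)$ per sample. Run it with probability $\epsilon/\log(K\log K)$, as decided by the public coin, and otherwise send nothing and output a fixed model.
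\end{proof}

As a numerical example, let each client have $1000$ samples and release $20$ nats in total, so that $\epsilon=0.02$. The classical bound on the expected error is $0.1$ for every $K$. For $10$, $100$ and $1000$ identical clients, Corollary~\ref{tuned} gives at most $0.042$, $0.020$ and $0.014$. Under arbitrary label skew with ten classes, the same values hold for $100$, $1000$ and $10000$ clients.

\end{document}
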